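# On exactly which aggressive quadrotor attitude maneuvers can be tracked exponentially under actuator constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attitude tracking is studied for a quadrotor whose four rotor thrusts must remain between fixed limits. The model is assumed exact, and the command is realizable by the rotors, has bounded angular velocity, and is known in advance. No margin between the commanded torque and the limits is assumed. We prove that exponential tracking is possible if and only if no limit of time shifts of the command is a Pontryagin extremal with bounded costate. Whenever it is possible near the command, it is possible from every attitude and angular velocity, using a finite transfer followed by a Lipschitz feedback. Every such command about a principal axis passes the test, even if some rotors are saturated at all times. For rotations of a non-spherical body about arbitrary fixed axes, a sharp speed threshold is found. Finally, if an averaged thrust condition holds and the commanded torque does not chatter, the collective thrust attains the least ultimate position error of any flight that tracks the attitude asymptotically.

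## I. Introduction

A quadrotor has four inputs, each confined to an interval. Three combinations of them produce the body moment and the fourth is the collective thrust. When attitude is the primary task, as in a flip, the moment is computed first and the position is controlled with whatever thrust range remains.

Geometric controllers give almost global tracking when the inputs are unconstrained [3], [4], and hybrid controllers make attitude tracking global [5], [6]. Actuator limits have been handled by prioritized thrust mixing [7] and by predictive control of the position loop [8]. The closest recent result known to us is that of Martins, Cardeira and Oliveira [9]. It gives robust global asymptotic and semi-global exponential tracking on SE(3) with bounded thrust and torque. It requires each torque limit to exceed strictly a worst-case bound on the feedforward torque.

The starting point of this work is the Attitude Mode of Ramp and Papadopoulos [1]; see also [2]. Proposition 3 of [1] proves exponential attitude tracking with a bounded moment, for initial attitude errors below 180° and initial rate errors below a gain-dependent bound. A null-space allocation is added to respect the rotor limits and to stay near a desired position. These last two properties are supported by design arguments and simulations, and the mode is intended for short durations. Two questions remain. Which commands can be tracked exponentially within the rotor limits, and how small can the position error be kept?

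We answer both for commands that have bounded angular velocity and are known in advance.

- Proposition 1 gives a necessary and sufficient condition for exponential attitude tracking under the rotor limits. Under this condition, tracking is achieved from every initial state.
- Proposition 2 verifies the condition for classes of commands that have no torque margin, and gives a sharp speed threshold for fixed-axis rotations. It also shows that realizability alone is not sufficient.
- Proposition 3 shows that, under an averaged thrust condition, the Attitude Mode can be flown indefinitely. The ultimate position error is the least possible if the commanded torque does not chatter.

The controller is more demanding than those of [1] and [9]. It uses the future of the command, is not in closed form, and contains two open-loop arcs when the initial error is large.

Several tools come from general control theory. Adjoint tests for controls on the boundary of the constraint set go back to Brammer [10]. Smirnov [11] developed stabilization by first approximation under such constraints, and constrained controllability with a periodic drift is treated in [12]. Inequality (8) is a constrained, time-varying form of the weak observability inequality of Trélat, Wang and Xu [13]. Convex value functions serve as Lyapunov functions under saturation in [14], and controllability of the rigid body with bounded torques is classical [15]. The versions needed here are proved below.

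Section II states the model, and Section III treats allocation and attitude tracking. Section IV treats the position error, and Section V evaluates the results for the vehicle of [1]. Two auxiliary propositions are in the Appendix.

## II. Quadrotor Kinetics Model

We use the model of [1]. The position is $x$, the attitude is $R\in SO(3)$, and the body angular velocity is $\omega$. The mass is $m$, and the inertia matrix $J$ is symmetric and positive definite. The vectors $e_i$ and $E_i$ are the body and inertial axes, and $S(a)b=a\times b$. Then

$$m\ddot x=-mgE_3+fRe_3,\qquad J\dot\omega=u-\omega\times J\omega,\qquad \dot R=RS(\omega).\tag{1}$$

The rotor thrusts $F=(f_1,\dots,f_4)$ produce

$$f=\sum_i f_i,\qquad u=AF,\qquad A=\begin{bmatrix}0&d&0&-d\\-d&0&d&0\\-b_T&b_T&-b_T&b_T\end{bmatrix},$$

where $d>0$ is the arm length and $b_T>0$ is the torque coefficient. Thrusts are *admissible* if they are measurable and

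$$f_{min}\le f_i\le f_{max},\qquad i=1,\dots,4.\tag{2}$$

We write $\Delta=f_{max}-f_{min}>0$. Strict limits can be enforced by applying the results to a slightly smaller interval.

## III. Attitude Tracking at the Actuator Limits

### A. Thrust Allocation

The null space of $A$ is spanned by $\mathbf 1=(1,1,1,1)$. With the pseudoinverse $A^{\#}=A^T(AA^T)^{-1}$, we therefore have $F=A^{\#}u+\frac f4\mathbf 1$. Hence (2) is equivalent to

$$f\in I(u):=\Big[\,4f_{min}-4\min_i(A^{\#}u)_i,\ \ 4f_{max}-4\max_i(A^{\#}u)_i\,\Big].\tag{3}$$

The endpoints of $I(u)$ are Lipschitz in $u$. The interval is nonempty exactly when $u$ lies in $U=\{u:N(u)\le\Delta\}$, where $N$ is the norm

$$N(u)=\max_{i,j}\big[(A^{\#}u)_i-(A^{\#}u)_j\big]=\max\Big\{\frac{|u_1|}{d},\ \frac{|u_2|}{d},\ \frac{|u_1|+|u_2|}{2d}+\frac{|u_3|}{2b_T}\Big\}.$$

Thus any moment $u\in U$, combined with any $f\in I(u)$, satisfies the rotor limits.

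Let $r$ be the radius of the largest ball centered at $0$ in $U$, and let $h(p)=\max_{u\in U}p\cdot u$. Then

$$h(p)\ge r|p|,\qquad |p\cdot u|\le h(p)N(u)/\Delta.$$

### B. Attitude tracking control

*1) Commands and tracking errors:* A command $\dot R_d=R_dS(\omega_d)$, $t\ge0$, is *feasible* if $\omega_d$ is locally absolutely continuous and

$$W:=\sup_t|\omega_d(t)|<\infty,\qquad u_d:=J\dot\omega_d+\omega_d\times J\omega_d\in U\ \text{ a.e.}$$

In that case $\omega_d$ is Lipschitz, and we take $u_d(t)\in U$ for all $t$. The errors of [1], [4] are

$$\Psi=2-\sqrt{1+\operatorname{tr}[R_d^TR]},\qquad e_\omega=\omega-R^TR_d\omega_d,$$

and we set $\mathcal E=(\Psi+|e_\omega|^2)^{1/2}$.

A feasible command is *exponentially trackable* if there are $\rho_0,C,\tau>0$ with the following property. For every $t_0\ge0$ and every state with $\mathcal E(t_0)\le\rho_0$, some measurable $u(t)\in U$ gives

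$$\mathcal E(t)\le C\mathcal E(t_0)e^{-\tau(t-t_0)},\qquad t\ge t_0.$$

This is necessary for any controller to achieve uniform exponential stability within the rotor limits.

Let $\theta$ be the rotation vector of $R_d^TR$, with $|\theta|\le\pi$. Put $z=(\theta,J(\omega-\omega_d))$ and $v=u-u_d$. By Proposition 4 in the Appendix, $|z|$ and $\mathcal E$ are equivalent, and for $|z|\le1$,

$$\dot z=M(t)z+Bv+\Phi(t,z),\qquad|\Phi|\le c_\Phi|z|^2,\tag{4}$$

$$M=\begin{bmatrix}-S(\omega_d)&J^{-1}\\0&S(J\omega_d)J^{-1}-S(\omega_d)\end{bmatrix},\qquad B=\begin{bmatrix}0\\I\end{bmatrix}.$$

Put $\bar M=\sup_t\|M(t)\|$. The constrained linearization is

$$\dot y=My+Bv,\qquad v(t)\in U-u_d(t).\tag{5}$$

Its adjoint $\dot P=-M^TP$, with $P=(\lambda,p)$, reads

$$\dot\lambda=\lambda\times\omega_d,\qquad J\dot p=-\lambda+J\omega_d\times p-J(\omega_d\times p).\tag{6}$$

Along (5) and (6) we have $\frac{d}{dt}(P\cdot y)=p\cdot v$. The largest admissible value of this rate is

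$$\sigma(t,p)=h(p)-p\cdot u_d(t)\ge0.$$

A *limit command* is a locally uniform limit $\bar\omega$ on $[0,\infty)$ of shifts $\omega_d(t_n+\cdot)$, for any sequence $t_n\ge0$. By the Arzelà–Ascoli theorem, every sequence of shifts has a convergent subsequence. The torque $\bar u=J\dot{\bar\omega}+\bar\omega\times J\bar\omega$ is the weak-* limit of the shifted torques, so it lies in $U$ a.e.

A limit command is a *bounded extremal* if (6), written for $\bar\omega$, has a nonzero solution that is bounded on $[0,\infty)$ and satisfies

$$p(t)\cdot\bar u(t)=h(p(t))\quad\text{for a.e. }t\ge0.\tag{7}$$

This is Pontryagin's maximum condition. If $\omega_d$ is periodic, its limit commands are its shifts, and only $\omega_d$ itself needs to be tested.

*2) Attitude tracking controller:* For $\ell\ge1$ define

$$V(t,z)=\inf\int_t^\infty\big(|y|^2+|v|^2+\ell|w|^2\big)\,ds.$$

The infimum is over solutions of $\dot y=My+Bv+w$ with $y(t)=z$ and $v(s)\in U-u_d(s)$. The input $w$ is fictitious and unconstrained. Its purpose is to make $V$ differentiable in $z$.

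**Proposition 1.** For a feasible command, the following statements are equivalent.

(i) The command is exponentially trackable.

(ii) No limit command is a bounded extremal.

(iii) There are $T,c>0$ such that, for all $t\ge0$ and all solutions of (6),

$$|P(t)|\le\tfrac12|P(t+T)|+c\int_t^{t+T}\sigma(s,p(s))\,ds.\tag{8}$$

(iv) There are a controller with values in $U$ and constants $C,\tau>0$ such that, for every $t_0\ge0$, every initial state in $SO(3)\times\mathbb R^3$, and all $t\ge t_0$,

$$\mathcal E(t)+|u(t)-u_d(t)|\le C\,\mathcal E(t_0)\exp\Big(-\tau\max\Big\{0,\ t-t_0-\frac{|J\omega(t_0)|}{r}\Big\}\Big).\tag{9}$$

The controller in (iv) can be chosen as follows. For small initial errors it is the memoryless feedback

$$u=\operatorname{proj}_U\big(u_d(t)-\tfrac12B^T\nabla_zV(t,z)\big),\tag{10}$$

with $\ell$ large enough. This feedback is Lipschitz in $z$, uniformly in $t$. For other initial errors, (10) is preceded by a transfer of finite duration.

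**Proof.** Clearly (iv) implies (i). We show that (i) implies (iii), that (ii) and (iii) are equivalent, and that (iii) implies (iv).

(a) *Dual form of (8).* The endpoints $y(t+T)$ of (5) that start from $y(t)=y_0$ form a compact convex set. Its support function in the direction $P(t+T)$ is $P(t)\cdot y_0+\int_t^{t+T}\sigma$. By separation, the set meets the ball of radius $\rho/2$ if and only if, for all solutions of (6),

$$P(t)\cdot y_0+\int_t^{t+T}\sigma+\frac\rho2|P(t+T)|\ge0.$$

Minimizing over $|y_0|\le\rho$ shows that (8) with $c=1/\rho$ is equivalent to the following property.

(H) From every initial time, (5) can steer every $y_0$ with $|y_0|\le\rho$ into the ball of radius $\rho/2$ in time $T$.

(b) *(i) implies (iii).* Write the estimate in (i) in terms of $|z|$, with constant $C'$. Choose $T$ with $C'e^{-\tau T}\le1/4$.

For small $\rho$ and $|z(t)|\le\rho$, the control given by (i) keeps $|z|\le C'\rho\le1$ and yields $|z(t+T)|\le\rho/4$. Apply the same $v$ to (5), from the same initial value. By (4),

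$$|y(t+T)-z(t+T)|\le Te^{\bar MT}c_\Phi C'^2\rho^2.$$

This is at most $\rho/4$ for small $\rho$, so (H) holds.

(c) *(ii) and (iii) are equivalent.* Along a convergent sequence of shifts, solutions of (6) with convergent initial values converge locally uniformly. Integrals of $\sigma$ over bounded intervals also converge, because $\sigma$ is affine in the torque. Thus (8) passes to every limit command. A solution satisfying (7) then obeys $|P(t+T)|\ge2|P(t)|$, and so is zero or unbounded. This proves that (iii) implies (ii).

Suppose that (iii) fails. Taking $T=c=n$ gives times $t_n$ and solutions $P_n$ with

$$|P_n(t_n)|>\tfrac12|P_n(t_n+n)|+n\int_{t_n}^{t_n+n}\sigma.$$

Scale $P_n$ so that its largest norm on $[t_n,t_n+n]$ is $1$, attained at $s_n$. The integral is then less than $1/n$. There are two cases.

- If $t_n+n-s_n\to\infty$ along a subsequence, shift time by $s_n$.
- Otherwise $t_n+n-s_n\le L$ for some $L$. Then $|P_n(t_n+n)|\ge e^{-\bar ML}$, and hence $|P_n(t_n)|\ge\frac12e^{-\bar ML}$. Shift time by $t_n$.

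In both cases a subsequence converges to a nonzero adjoint solution for a limit command. This solution has norm at most $1$ on $[0,\infty)$ and satisfies $\sigma=0$ a.e. So (ii) fails.

(d) *Lyapunov function.* Assume (H) from now on. The set $U-u_d(s)$ is convex and contains $0$. For $0<|y_0|\le\rho$, take the control that (H) provides for $\rho y_0/|y_0|$ and multiply it by $|y_0|/\rho$. The result is admissible, is bounded by $\operatorname{diam}(U)|y_0|/\rho$, and at least halves $|y|$ in time $T$. Repeating this with $w=0$ gives

$$V(t,z)\le C_0|z|^2\qquad(|z|\le\rho),\tag{11}$$

where $C_0$ does not depend on $t$ or $\ell$. Fix $\ell=\max\{1,16C_0^2\}$.

If $(y,v,w)$ has finite cost, then $y,\dot y\in L^2$, so $y\to0$. Therefore

$$|z|^2=-2\int_t^\infty y\cdot\dot y\le\int_t^\infty\big[(2\bar M+2)|y|^2+|v|^2+|w|^2\big],$$

which gives

$$V(t,z)\ge|z|^2/(2\bar M+2).\tag{12}$$

The function $V(t,\cdot)$ is convex, since the cost and the constraints are jointly convex. For $\xi\in\mathbb R^6$ let $\eta(s)=e^{-(s-t)}\xi$. If $(y,v,w)$ is admissible from $z$, then $(y\pm\eta,\ v,\ w\mp(I+M)\eta)$ is admissible from $z\pm\xi$. Hence $V$ is finite everywhere, and

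$$0\le V(t,z+\xi)+V(t,z-\xi)-2V(t,z)\le\big(1+\ell(1+\bar M)^2\big)|\xi|^2.$$

A convex function with such a bound is differentiable, and its gradient has a Lipschitz constant depending only on the bound [16, Sec. 3.3].

Next, $V$ is continuous in $t$. Let $t'>t$ and let $z$ be bounded. Holding $y=z$ on $[t,t']$, with $v=0$ and $w=-Mz$, gives $V(t,z)\le V(t',z)+O(t'-t)$. Nearly optimal paths have $\dot y$ bounded in $L^2$, so

$$|y(t')-z|=O(\sqrt{t'-t}).\tag{13}$$

Their tails give $V(t',z)\le V(t,z)+O(\sqrt{t'-t})$. It follows that $\nabla_zV$ is jointly continuous, being a uniform limit of continuous difference quotients.

Finally, convexity, (11) and $V\ge0$ give $|\nabla_zV|\,|z|\le\max_{|\xi|=|z|}V(t,z+\xi)\le4C_0|z|^2$ when $|z|\le\rho/2$. Thus

$$|\nabla_zV(t,z)|\le4C_0|z|\qquad(|z|\le\rho/2).\tag{14}$$

(e) *Local exponential stability.* The feedback (10) is Lipschitz in $z$ and measurable in $t$, so (4) has unique local solutions. Write $q(s)=\nabla_zV(s,z(s))$. By (10), the input $v(s)$ minimizes $|v|^2+q(s)\cdot Bv$ over $U-u_d(s)$. Since projection is nonexpansive, $|v|\le|q|/2$.

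Fix $t$ and a small $\delta>0$. Take a triple $(y,\tilde v,w)$ that is $\delta^2$-optimal for $V(t,z(t))$. Its tail from $t+\delta$ costs at least $V(t+\delta,y(t+\delta))$. Convexity gives

$$V(t+\delta,z(t+\delta))-V(t+\delta,y(t+\delta))\le q_\delta\cdot(z-y)(t+\delta),\qquad q_\delta:=q(t+\delta).$$

Hence the increment of $V(s,z(s))$ over $[t,t+\delta]$ is at most

$$\delta^2+\int_t^{t+\delta}\Big\{q_\delta\cdot\big[M(z-y)+B(v-\tilde v)+\Phi-w\big]-|y|^2-|\tilde v|^2-\ell|w|^2\Big\}ds.$$

The terms are estimated as follows.

- By (13), $y$ and $z$ tend to $z(t)$ uniformly on the interval as $\delta\to0$.
- The inputs $v$ and $\tilde v$ are bounded, so in their term $q_\delta$ can be replaced by $q(s)$ at a cost $o(\delta)$. The minimizing property gives $q(s)\cdot B(v-\tilde v)-|\tilde v|^2\le-|v|^2\le0$.
- Completing the square gives $-q_\delta\cdot w-\ell|w|^2\le|q_\delta|^2/(4\ell)$.

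By (14) and the choice of $\ell$, the upper right Dini derivative therefore satisfies

$$D^+V\le-|z|^2+\frac{|q|^2}{4\ell}+c_\Phi|q||z|^2\le-\frac12|z|^2\le-\frac{V}{2C_0}\tag{15}$$

whenever $|z|<\rho_1:=\min\{1,\ \rho/2,\ 1/(16C_0c_\Phi)\}$.

By (12), the set $Z(t)=\{z:V(t,z)\le\rho_1^2/(4\bar M+4)\}$ lies in $|z|\le\rho_1/\sqrt2$. It is forward invariant by (15), and it contains a fixed ball about $0$ by (11). For $z(t_0)\in Z(t_0)$,

$$|z(t)|\le\sqrt{(2\bar M+2)C_0}\ |z(t_0)|\,e^{-(t-t_0)/(4C_0)}.$$

Together with $|v|\le2C_0|z|$, this proves (9) for such initial states.

(f) *Arbitrary initial states.* If $z(t_0)\notin Z(t_0)$, use the following three arcs. Each has $|u|\le r$, and hence $u\in U$.

First apply $u=-rJ\omega/|J\omega|$. Since $J\omega\cdot(\omega\times J\omega)=0$, the norm $|J\omega|$ decreases at rate $r$. The body comes to rest at $t_1=t_0+|J\omega(t_0)|/r$, in some attitude $R_1$.

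The last arc is computed next. Put

$$T_1=\sqrt{42\|J\|/r},\qquad T_2=\|J\|W/r,\qquad t_2=t_1+T_1+T_2.$$

Integrate the attitude equations in (1) backward from $(R_d,\omega_d)(t_2)$, with $u=rJ\omega/|J\omega|$. The body reaches rest within time $T_2$, in some attitude $R_2$. Extend this arc back to $t_1+T_1$ by staying at rest.

For the middle arc, write $R_1^TR_2=\exp S(\xi)$ with $|\xi|\le\pi$, and follow

$$R(t)=R_1\exp\big((3s^2-2s^3)S(\xi)\big),\qquad s=(t-t_1)/T_1\in[0,1].$$

The required torque has norm at most $\|J\|(6\pi+9\pi^2/4)/T_1^2\le r$.

At $t_2$ the error is zero, and (10) keeps it zero. Before $t_2$ we have $|J\omega|\le|J\omega(t_0)|+\text{const}$, so $\mathcal E+|u-u_d|\le\text{const}\,(1+\mathcal E(t_0))$. Outside $Z(t_0)$, the error $\mathcal E(t_0)$ is bounded below by a positive constant. Since $T_1+T_2$ is fixed, (9) follows after enlarging $C$. ∎

Estimate (9) gives the decay $\Psi\le\mu e^{-\tau t}$ of [1] without restricting the initial attitude or rate, and with the limits (2) guaranteed. A delay proportional to $|J\omega(t_0)|$ cannot be avoided, because $|J\omega|$ decreases no faster than $\max_U|u|$.

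The feedback (10) depends on the whole future of the command, but a finite preview suffices for (iv). Every $T$ seconds, apply the scaled steering control of step (d) with $y_0$ equal to the measured $z$. As in step (b), the error at the next sample is at most $\frac12|z|+O(|z|^2)\le\frac34|z|$ for small $z$. Given the constants $T$ and $\rho$, this law and the transfer need a preview of $\max\{T,T_1+T_2\}$.

### C. Commands that need no margin

Let $\Gamma=2J-\operatorname{tr}[J]I$, the matrix that appears in the rate assumption of [1]. Define

$$\omega_*=\Big(\Delta\big/\max_{|a|=1}N(a\times Ja)\Big)^{1/2},$$

with $\omega_*=\infty$ if $J$ is a multiple of the identity.

**Proposition 2.** A feasible command satisfies the statements of Proposition 1 in each of the following cases.

(i) There are $T,\delta>0$ with $\int_t^{t+T}(\Delta-N(u_d))\,ds\ge\delta$ for all $t\ge0$.

(ii) $\omega_d=\Omega(t)a$ for a fixed unit vector $a$, and $W^2N(a\times Ja)<\Delta$. This covers every principal axis at any bounded speed, and every fixed axis when $W<\omega_*$.

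(iii) $3\|\Gamma\|W^2<2r$.

If $J$ is not a multiple of the identity, there is a feasible steady spin of speed $\omega_*$ that is not exponentially trackable. The threshold $\omega_*$ is therefore sharp.

**Proof.** Each hypothesis passes to limit commands. For (i), this uses the convexity of $N$ and weak-* convergence. Write $\omega,u$ for a limit command and its torque, and let $P$ satisfy (6) and (7). We show that $P=0$.

(a) *Case (i).* The torque is interior to $U$ on a set of positive measure, and there (7) forces $p=0$. The zeros of the $C^1$ function $p$ thus have an accumulation point, at which $p=\dot p=0$. By (6), $\lambda=0$ at that point, so $P\equiv0$.

(b) *Case (ii).* Put $b=a\times Ja$, $\phi=p\cdot Ja$, and $\kappa=1-W^2N(b)/\Delta>0$. The torque is $u=\dot\Omega Ja+\Omega^2b$. Hence (7) gives

$$\dot\Omega\,\phi=h(p)-\Omega^2\,p\cdot b\ge\kappa h(p)\ge\kappa r|p|\quad\text{a.e.}\tag{16}$$

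Since $\dot\Omega$ is bounded and $p$ is continuous, $|p|\le C|\phi|$ everywhere. By (6), $a\cdot\lambda$ is constant and

$$\dot\phi=-a\cdot\lambda+2\Omega\,p\cdot b=-a\cdot\lambda+k(t)\phi$$

for a bounded measurable function $k$. Therefore $\phi\exp(-\int_0^tk)$ is monotone. It follows that $\phi$ is eventually positive, eventually negative, or eventually identically zero.

In the first two cases, (16) gives $\operatorname{sgn}(\phi)\dot\Omega\ge\kappa r/|Ja|$ for almost all large $t$. This contradicts $|\Omega|\le W$. In the third case $p$ eventually vanishes, and (6) gives $P\equiv0$.

(c) *Case (iii).* Let $\dot R=RS(\omega)$, take $L$ large, and put $T=L^2$. Let $\nu$ be a continuous function that equals $R\omega$ at $0$ and at $T$, is constant on $[L,T-L]$, and is affine on the two end intervals. Choose the constant so that $\int_0^T\nu=\int_0^TR\omega$. Its norm is at most $W(T+L)/(T-L)$. Thus $|\nu|\le W+o(1)$ and $|\dot\nu|=o(1)$ as $L\to\infty$.

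With $\gamma=R^T\nu$, set

$$y(t)=\Big(R^T\!\int_0^t(\nu-R\omega)\,ds,\ \ J(\gamma-\omega)\Big).$$

Then $y(0)=y(T)=0$. Using the identity

$$J(\omega\times\gamma)+J\omega\times\gamma+\omega\times J\gamma=\operatorname{tr}[J]\,\omega\times\gamma,$$

we find that $\dot y=My+Bv$, where

$$u+v=JR^T\dot\nu+\omega\times\Gamma(\gamma-\omega/2).$$

For large $L$ this gives $|u+v|\le\frac32\|\Gamma\|W^2+o(1)\le r-\epsilon$ with some $\epsilon>0$. By (7),

$$0=\big[P\cdot y\big]_0^T=\int_0^T\big[p\cdot(u+v)-h(p)\big]\le-\epsilon\int_0^T|p|.$$

So $p=0$ on $[0,T]$, and $P\equiv0$.

(d) *Sharpness.* Let the unit vector $a$ maximize $N(a\times Ja)$, and put $\omega_d=\omega_*a$. Then $u_d=\omega_d\times J\omega_d$ lies on the boundary of $U$. Choose $p\ne0$ with $p\cdot u_d=h(p)$.

For all $|\omega|=\omega_*$ we have $\omega\times J\omega\in U$. Hence $\omega_d$ maximizes $p\cdot(\omega\times J\omega)$ on this sphere. The gradient is therefore normal to the sphere:

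$$J\omega_d\times p-J(\omega_d\times p)=\kappa'\omega_d\quad\text{for some }\kappa'\in\mathbb R.$$

The constant pair $(\lambda,p)=(\kappa'\omega_d,p)$ solves (6) and satisfies (7). The spin is a bounded extremal, and Proposition 1 applies. ∎

## IV. Least Position Error in the Attitude Mode

The attitude controller leaves the collective thrust free in $I(u)$. Let $x_d$ be a position command with bounded acceleration. Let $Y\subset\mathbb R^3$ be a nonzero subspace of monitored directions, with orthogonal projector $\Pi$, and put $e_x=\Pi(x-x_d)$. The choice $Y=\mathbb R^3$ monitors the full position, and $Y=\operatorname{span}\{E_3\}$ monitors altitude.

An *ideal path* is a possible evolution of $e_x$ under exact attitude tracking. It is a $Y$-valued solution of

$$\ddot\chi=\Pi\big(fR_de_3/m-gE_3-\ddot x_d\big),\qquad f(t)\in I(u_d(t)).\tag{17}$$

Convex combinations of ideal paths are ideal. Let $G$ bound the right side of (17). If $|\chi|\le b$ on an interval of length at least $1$, then on that interval

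$$|\dot\chi|\le2b+G.\tag{18}$$

The largest acceleration available in a direction $q\in Y$ is

$$H(t,q)=\max_{f\in I(u_d(t))}q\cdot\big(fR_de_3/m-gE_3-\ddot x_d\big).$$

The *averaged thrust condition* requires constants $T_p,\eta_p>0$ such that

$$\frac1{T_p}\int_t^{t+T_p}H(s,q)\,ds\ge\eta_p\quad\text{for all }t\ge0\text{ and all unit }q\in Y.\tag{19}$$

Define

$$D(t,L)=\min_{\chi\text{ ideal}}\ \max_{[t,t+L]}|\chi|,\qquad D_*=\sup_{L>0}\ \limsup_{t\to\infty}D(t,L).$$

The minimum is a convex program with free initial state. It is attained by weak-* compactness.

We say that $u_d$ *does not chatter* if its shifts are precompact in $L^1(0,L)$ for every $L$. This holds if $u_d$ is periodic, uniformly continuous, or of uniformly bounded variation on unit intervals.

**Proposition 3.** Let the attitude command be feasible.

(i) If $u_d$ does not chatter, then every flight with admissible thrusts and $\mathcal E\to0$ satisfies $\limsup_{t\to\infty}|e_x|\ge D_*$.

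(ii) If the command is exponentially trackable and (19) holds, then $D_*<\infty$. Moreover, there is a law $f\in I(u)$ which, together with the controller of Proposition 1, gives (2), (9) and

$$\limsup_{t\to\infty}|e_x(t)|=D_*$$

from every initial position, velocity, attitude and angular velocity.

(iii) Condition (19) is equivalent to uniform recovery under exact attitude tracking, defined as follows. There is $b>0$ such that, for each $\varrho$, there is $T_\varrho$ with this property: from any $t_0$ and any initial $(\chi,\dot\chi)$ of norm at most $\varrho$, some ideal path has $|\chi(t)|\le b$ for all $t\ge t_0+T_\varrho$.

**Proof.**

(a) *Lower bound.* Fix $L$ and choose $t_n\to\infty$ with $D(t_n,L)\to\limsup_tD(t,L)$. Shift all signals by $t_n$ and restrict them to $[0,L]$. Along a subsequence, $u_d\to\bar u$ in $L^1$, $R_d$ converges uniformly, and the collective thrust of the flight converges weak-* to some $\bar f$.

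Since $\mathcal E\to0$, the integrated form of Euler's equation shows that $u-u_d\to0$ weak-*. The set $\{(f,u):f\in I(u)\}$ is compact and convex, being a linear image of the box (2). Hence $\bar f\in I(\bar u)$ a.e.

Let $\hat f_n$ be the pointwise projection of $\bar f$ onto the shifted interval $I(u_d)$. The endpoints in (3) are Lipschitz, so $\hat f_n\to\bar f$ in $L^1$. Consider the ideal path with thrust $\hat f_n$ that starts from the flight's state at $t_n$. It differs from $e_x$ by the double integral of $\Pi(fR-\hat f_nR_d)e_3/m$, which tends to zero uniformly on $[0,L]$.

Therefore $\lim_nD(t_n,L)\le\limsup|e_x|$. Taking the supremum over $L$ proves (i).

(b) *Recovery.* Assume (19). Proposition 5 in the Appendix steers bounded initial states to $(0,0)$ in a uniform time. It also provides loops of fixed duration from $(0,0)$ to itself. Concatenating these loops gives ideal paths bounded by a constant $b_0$. This proves uniform recovery, and also that $D(t,L)\le b_0$ for all $t$ and $L$.

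Conversely, assume uniform recovery. Start with $\chi=0$ and $\dot\chi=-\varrho q$, where $|q|=1$ and $\varrho=2b+G+1$. By (18), $|\dot\chi(t_0+T_\varrho)|\le2b+G$. Hence

$$\int_{t_0}^{t_0+T_\varrho}H(s,q)\,ds\ge q\cdot\big(\dot\chi(t_0+T_\varrho)-\dot\chi(t_0)\big)\ge1,$$

which is (19). This proves (iii).

(c) *An optimal ideal path.* Assume (19). By (18) and Proposition 5, there are constants $L_0\ge1$ and $b_1$ with the following property. If $\chi^1,\chi^2$ are ideal paths bounded by $b_0$ on a window of length $L_0$, then some ideal path bounded by $b_1$ starts in the state of $\chi^1$ and ends in the state of $\chi^2$.

Take $n$ consecutive windows of this kind, and let $\beta_i$ be such a bridge on the $i$th window. On that window use

$$\Big(1-\frac in\Big)\chi^1+\frac{i-1}n\chi^2+\frac1n\beta_i.\tag{20}$$

Positions and velocities match at the junctions. So (20) is an ideal path that passes from $\chi^1$ to $\chi^2$, and its norm is at most $\max\{|\chi^1|,|\chi^2|\}+b_1/n$.

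Choose integers $n_j\uparrow\infty$, and set $s_0=0$ and $s_{j+1}=s_j+n_jL_0$. We require

$$D(s_j,s_{j+2}-s_j)\le D_*+o(1).$$

To arrange this, raise $n_j$ from $n$ to $n+1$ only after a time beyond which $D(\cdot,(2n+3)L_0)\le D_*+1/n$.

Let $\chi_j$ be a minimizer on $[s_j,s_{j+2}]$. Follow $\chi_0$ on $[s_0,s_1]$. For $j\ge1$, use (20) on $[s_j,s_{j+1}]$ to pass from $\chi_{j-1}$ to $\chi_j$. The result is an ideal path $\chi_*$ on $[0,\infty)$, with bounded position and velocity, such that $\limsup|\chi_*|\le D_*$. The reverse inequality follows from the definition of $D_*$.

(d) *Collective thrust law.* At a sampling time $t_j$, measure

$$\zeta_j=(e_x-\chi_*,\ \dot e_x-\dot\chi_*)(t_j).$$

Plan an ideal path from the current state to the state of $\chi_*$ at $t_{j+1}=t_j+L_j$, where $L_j=C_2(1+\max\{1,|\zeta_j|\})$. Proposition 5 makes this possible for a fixed large $C_2$. The plan is chosen as follows.

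- If $|\zeta_j|>1$, use any such path.
- If $0<|\zeta_j|\le1$, plan from the offset $\zeta_j/|\zeta_j|$. Then combine that plan with $\chi_*$, using the weights $|\zeta_j|$ and $1-|\zeta_j|$.
- If $\zeta_j=0$, follow $\chi_*$.

In the last two cases the plan stays within a constant multiple of $|\zeta_j|$ of $\chi_*$.

Apply the projection of the planned thrust onto $I(u(t))$. Then (2) holds by (3), and the attitude motion is unaffected. By (9), the actual and planned accelerations differ by at most $C'e^{-\tau t}$, where $C'$ depends on the initial state. Integrating twice gives

$$|\zeta_{j+1}|\le C''(1+L_j)e^{-\tau t_j}\le C'''(1+|\zeta_j|)e^{-\tau t_j}.$$

Since $t_{j+1}-t_j\ge2C_2$, the sequence $\zeta_j$ is bounded and tends to zero. For large $j$, the error between samples is $O(|\zeta_j|+e^{-\tau t_j})$. Hence $e_x-\chi_*\to0$, which proves (ii). ∎

Suppose that $R_d$ and $\ddot x_d$ have a common period. Then (19) says that the integral of $H(\cdot,q)$ over one period is positive for every unit $q\in Y$. If this integral is negative for some $q$, then $q\cdot\dot\chi$ falls by a fixed amount in each period. In that case (18) gives $D_*=\infty$, and no flight that tracks the attitude has bounded $e_x$.

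## V. Worked Maneuvers

The values below are evaluations of the preceding formulas, not simulation results. The vehicle is that of [1]:

$$J=\operatorname{diag}(0.0181,\,0.0196,\,0.0273)\ \mathrm{kg\,m^2},\qquad m=1.225\ \mathrm{kg},$$

$$d=0.23\ \mathrm m,\qquad b_T=0.0121\ \mathrm m,\qquad f_{min}=0,\qquad f_{max}=6.9939\ \mathrm N.$$

We take $g=9.81\ \mathrm{m/s^2}$ and a constant $x_d$.

(a) *Speed thresholds.* Here $r\approx0.169$ N m and $\omega_*\approx14.0$ rad/s. Every feasible fixed-axis maneuver with $W<\omega_*$ is exponentially trackable. So is every feasible maneuver with $W\le1.97$ rad/s, whatever its axis does.

(b) *Saturated flips.* Start level and apply $u_2=d\Delta$ for half a turn, followed by $u_2=-d\Delta$. This gives a rest-to-rest 360° flip about $e_2$ in

$$T_f=2\sqrt{2\pi J_{22}/(d\Delta)}\approx0.553\ \mathrm s.$$

Rotors 1 and 3 are at opposite limits throughout, and $I(u_d)=\{2\Delta\}$. If the flip is repeated without pause, the command has no torque margin at any time. By Propositions 1 and 2(ii), it is nevertheless tracked exponentially from every initial state.

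Now insert a level pause of length $t_h$ between flips and monitor altitude. The period integral of $H(\cdot,-E_3)$ is positive. That of $H(\cdot,E_3)$ is

$$\frac{2\Delta}mT_f\int_0^1\cos(\pi s^2)\,ds-gT_f+\Big(\frac{4\Delta}m-g\Big)t_h\approx-3.07+13.03\,t_h.$$

The critical pause is about $0.235$ s. With a longer pause, the flips can continue forever with ultimate altitude error $D_*$. With a shorter one, no flight that tracks the attitude has bounded altitude.

(c) *Flips about two axes.* For flips about $e_2$ alone, $H(\cdot,E_2)=0$, so (19) fails for $Y=\mathbb R^3$. The collective thrust cannot remove a velocity normal to the plane of the flip.

Suppose instead that time-symmetric rest-to-rest flips about $e_1$ and $e_2$ alternate periodically, with $\sup N(u_d)<\Delta$. The thrust $f=2\Delta$ is then uniformly interior to $I(u_d)$, and by symmetry it produces no net horizontal impulse. A sufficiently long level pause cancels the net vertical impulse with a thrust that is also interior. Perturbing this thrust shows that the period integral of $H(\cdot,q)$ is at least a positive multiple of $\int|q\cdot R_de_3|$. That integral is positive for every $q\neq0$. Propositions 2(i) and 3 therefore apply to the full position.

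## VI. Conclusion and Future Work

For an exact model and feasible commands known in advance, exponential attitude tracking under the rotor limits was shown to fail exactly when a limit command is a bounded extremal. In every other case it is achievable from all initial states. Under the averaged thrust condition, and for torques that do not chatter, the same rotors also deliver the least possible ultimate position error.

The decay rates were not optimized, and robustness of the open-loop arcs was not analyzed. It remains open which commands can be tracked without preview, and which bounded extremals admit a weaker, non-exponential form of stability.

## Appendix

**Proposition 4.** For a feasible command, $|z|$ and $\mathcal E$ are bounded by constant multiples of each other, and (4) holds for $|z|\le1$. The constants depend only on $J$ and $W$.

**Proof.** Let $Q=R_d^TR$ and $\tilde\omega=\omega-\omega_d$. We have $\sqrt\Psi=2\sin(|\theta|/4)$ and

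$$|e_\omega-\tilde\omega|=|(I-Q^T)\omega_d|\le W|\theta|.$$

These give the equivalence. From $\dot Q=QS(e_\omega)$ we obtain, for $|\theta|\le1$,

$$\dot\theta=e_\omega+O(|\theta||e_\omega|)=\tilde\omega-\omega_d\times\theta+O(|z|^2).$$

Subtracting Euler's equations for $\omega$ and $\omega_d$ gives

$$J\dot{\tilde\omega}=J\omega_d\times\tilde\omega-\omega_d\times J\tilde\omega-\tilde\omega\times J\tilde\omega+v.$$

The remainders are smooth functions of $z$ and $\omega_d$, and do not involve $v$. ∎

**Proposition 5.** Assume (19). There is $C_1$ such that, for every $t\ge0$, any two states $(\chi_0,v_0)$ and $(\chi_1,v_1)$ in $Y\times Y$ can be joined by an ideal path on $[t,t+L]$ whenever

$$L\ge C_1\big(1+|v_0|+|v_1|+|\chi_1-\chi_0|^{1/2}\big).$$

**Proof.** The terminal states reachable from $(\chi_0,v_0)$ form a compact convex set. For an affine function $q:[t,t+L]\to Y$, integration by parts gives

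$$\int q\cdot\ddot\chi=q(t+L)\cdot\dot\chi(t+L)-q(t)\cdot v_0-\dot q\cdot(\chi(t+L)-\chi_0).$$

Up to a constant, every linear functional of the terminal state has this form. The maximum of the left side over ideal paths is $\int H(s,q(s))\,ds$. By separation, it suffices to prove

$$\int_t^{t+L}H(s,q(s))\,ds\ge q(t+L)\cdot v_1-q(t)\cdot v_0-\dot q\cdot(\chi_1-\chi_0)\tag{21}$$

for all affine $q$ with $\max|q|=1$. Such a function satisfies $|\dot q|\le2/L$ and $\int|q|\ge L/4$.

The function $H(s,\cdot)$ is positively homogeneous and $G$-Lipschitz. Split the interval into windows of length $T_p$ and a shorter remainder. On each full window, freeze $q$ at a point where $|q|$ is largest and apply (19). This gives $\int H\ge\eta_p\int|q|-2GT_p^2/L$ on that window. On the remainder, $\int H\ge-GT_p$ and $\int|q|\le T_p$. Summing, the left side of (21) is at least

$$\eta_pL/4-(3G+\eta_p)T_p.$$

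The right side is at most $|v_0|+|v_1|+2|\chi_1-\chi_0|/L\le L/C_1+2L/C_1^2$. Since $L\ge C_1$, inequality (21) holds when $C_1$ is large enough. ∎
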